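# Bootstrap confidence regions based on nonstandard M-estimators under heterogeneous sampling: the price of profiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a confidence region for a subvector $\theta$ of a parameter $(\theta,\psi)$, obtained by bootstrapping a profiled criterion function. The data are independent but not identically distributed, and have a fixed average distribution. In regular problems such heterogeneity can only make the region conservative. Lee and Yang (2020) assert that in nonstandard problems the $m$ out of $n$ bootstrap remains asymptotically exact. We show that it need not even be conservative, and we quantify the cost of a repair.

Under standard empirical process and continuity conditions, the region for the whole parameter stays valid at levels above $1/2$. With one nuisance parameter, however, stratification can push the coverage in $L_1$ regression arbitrarily close to zero. This holds for every critical value that is consistent under random sampling, even after multiplication by a prescribed constant. In a maximum score model with $k$ Gaussian nuisance covariates, with $n\to\infty$ first, the critical value must be inflated by a factor of order $k$, which matches the cost of projecting the whole region. If the heterogeneity depends only on the covariate of interest, and that covariate has standardised fourth moment at most $k$, the worst-case factor has order $k^{1/6}$. Both orders are sharp up to a factor that is $O(\log k)$ and bounded on average over $k$.

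*MSC2020 subject classifications.* 62G09, 62G15, 60G15.

*Key words and phrases.* Cube root asymptotics, $m$ out of $n$ bootstrap, profile pivot, stratified sampling, triangular array.

## 1. Introduction

Let $\mathcal X_n=(X_{n1},\dots,X_{nn})$ be independent observations whose distributions $F_{ni}$ satisfy $n^{-1}\sum_iF_{ni}=F$ for every $n$. We call this an *$F$-array*. Random sampling from $F$ is one example, and stratified sampling with proportional allocation is another. Let $\xi_F=(\theta_F,\psi_F)\in\mathbb R^d\times\mathbb R^k$ maximise $\int b_\xi\,dF$, and put $\hat B_n(\xi)=n^{-1}\sum_ib_\xi(X_{ni})$. All $F$-arrays have the same target and the same expected criterion, and none gives a sample average a larger variance than random sampling does. We ask whether a confidence region for $\theta_F$ that is correct under random sampling remains valid for all of them.

Under regularity conditions it does. The bootstrap then overestimates the covariance of an asymptotically normal estimator, and so errs on the safe side. See [11, 12] for nonidentically distributed data, [1] for misspecified regression with fixed regressors, and [16] for likelihood ratio regions.

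For nonstandard problems, such as the cube root problems of [8], Lee and Yang [10] apply the $m$ out of $n$ bootstrap to the profiled criterion and prove consistency under random sampling. Their Theorem 4.1 extends the conclusion to triangular arrays, under hypotheses that involve the $F_{ni}$ only through their average. A different consistent bootstrap for cube root problems is given in [2]. The sample splitting regions of [17] allow nonidentical distributions with a common optimiser, and concern the whole parameter. Rates for the whole maximum score vector in growing dimension are obtained in [13]. We know of no earlier result showing that heterogeneity alone makes such bootstrap regions undercover.

We show that Theorem 4.1 of [10] is false, and that what survives depends on whether a parameter is profiled out. Section 2 describes the method. Section 3 proves that the region for the whole parameter remains conservative, and gives a lower bound that applies to every consistent way of choosing the critical value. Section 4 applies the bound to two of the estimators studied in [10]. For $L_1$ regression with $k=1$, the inflation needed for validity is unbounded over models. For maximum score estimation with Gaussian nuisance covariates we determine its order, up to a logarithmic factor that is bounded on average. We also find a model in which stratification makes the estimator of $\theta_F$ less accurate by an unbounded factor. Section 5 concludes. Proofs are in the Appendix.

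## 2. Method

Take $\Xi=[-1,1]^{d+k}$ and $\xi_F=0$. Write $Ff=\int f\,dF$ and $g_\xi=b_\xi-b_0$. For constants $0<\varpi<2\nu$, put $r_n=n^{1/(2\nu-\varpi)}$. We assume:

- **(C1)** $Fg_\xi\le-c|\xi|^\nu$ on $\Xi$ for some $c>0$, and $\epsilon^{-\nu}Fg_{\epsilon s}\to\Lambda(s)$ locally uniformly as $\epsilon\downarrow0$, with $\Lambda$ continuous;
- **(C2)** $F(g_\xi-g_{\xi'})^2\le C|\xi-\xi'|^\varpi$, and $\epsilon^{-\varpi}F(g_{\epsilon s}g_{\epsilon t})\to\Sigma(s,t)$;
- **(C3)** $\{g_\xi\}$ is a jointly measurable VC-subgraph class, and $\{g_\xi:|\xi|\le\delta\}$ has an envelope $\bar g_\delta$ with $F\bar g_\delta^2\le C\delta^\varpi$ and $r_n^\nu n^{-1}\sup\bar g_{L/r_n}\to0$ for each $L$.

The pivot of [10] is
$$\Pi_n(\theta)=r_n^\nu\Big\{\sup_\xi\hat B_n(\xi)-\sup_\psi\hat B_n(\theta,\psi)\Big\}.$$
Let $\hat\xi_n=(\hat\theta_n,\hat\psi_n)$ maximise $\hat B_n$ up to $o_p(r_n^{-\nu})$. The bootstrap draws $m$ observations with replacement, where $m\to\infty$ and $m=o(n)$. It computes the pivot from them at $\hat\theta_n$, with $r_m$ in place of $r_n$, and uses the conditional $1-\alpha$ quantile as the critical value.

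More generally, a *calibration* is any sequence of statistics $\hat c_n$. It defines the region $\{\theta:\Pi_n(\theta)\le\hat c_n\}$. It is *valid* along an array if the lower limit of the coverage is at least $1-\alpha$. It is *bounded by* a number $c$ if $\hat c_n\le c+o_p(1)$ under random sampling from $F$.

For a continuous centred Gaussian process $\mathbb G$ with covariance $\Sigma_0$, define
$$\bar\Pi(\Sigma_0)=\sup_s(\Lambda+\mathbb G)(s),\qquad \Pi(\Sigma_0)=\bar\Pi(\Sigma_0)-\sup_\psi(\Lambda+\mathbb G)(0,\psi).$$
Let $q$ and $\bar q$ be the $1-\alpha$ quantiles of $\Pi(\Sigma)$ and $\bar\Pi(\Sigma)$. Every calibration that is consistent under random sampling is bounded by $q$. We measure the price of heterogeneity by
$$\mathcal I=\inf\{A:\text{some calibration bounded by }Aq\text{ is valid along every }F\text{-array}\}.$$

## 3. Theory

An $F$-array has *limiting covariance* $\Sigma_0$ if, for all $s,t$,
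$$r_n^\varpi n^{-1}\sum_i\operatorname{Cov}\{g_{s/r_n}(X_{ni}),g_{t/r_n}(X_{ni})\}\to\Sigma_0(s,t).$$

**LEMMA 3.1.** *Assume* (C1)–(C3), *and consider any $F$-array.*

(i) *Every subsequence has a further subsequence with a limiting covariance $\Sigma_0$. The kernel $\Sigma-\Sigma_0$ is positive semidefinite, and along that subsequence $\Pi_n(\theta_F)$ converges weakly to $\Pi(\Sigma_0)$.*

(ii) *The bootstrap distribution converges weakly in probability to that of $\Pi(\Sigma)$, and its $1-\alpha$ quantile converges in probability to $q$.*

**REMARK 3.1.** Theorem 4.1 of [10] has $\Sigma$ in both limits, which omits the variation between the means of the $F_{ni}$. In regular problems the omission does not harm validity, because the limiting pivot is a positive semidefinite quadratic form in a normal vector.

**THEOREM 3.1.** *Assume* (C1)–(C3) *and $\alpha<1/2$. For every limiting covariance $\Sigma_0$,*
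$$\operatorname{pr}\{\bar\Pi(\Sigma_0)\le x\}\ge\operatorname{pr}\{\bar\Pi(\Sigma)\le x\}\tag{3.1}$$
*whenever the right side exceeds $1/2$. Every constant $c>\bar q$ is therefore valid along every $F$-array. If $\bar\Pi(\Sigma)$ has no atom at $\bar q$, then along every $F$-array the bootstrap region for the whole of $\xi_F$, and hence its projection on $\theta$, has lower limiting coverage at least $1-\alpha$.*

The Gaussian inequality behind (3.1) is a known consequence of Ehrhard's inequality [4]; compare the treatment of sections of convex bodies in [3]. It relies on the convexity of a supremum. A profile pivot is a difference of two suprema, and the rest of the paper shows how much this matters.

Consider kernels of the form
$$\lim_n r_n^\varpi\,\mathbb E_F\operatorname{Cov}_F(g_{s/r_n},g_{t/r_n}\mid\mathcal P_n),\tag{3.2}$$
where $\mathcal P_n$ partitions the sample space into a fixed number of cells, each with $nF(\text{cell})\to\infty$. Call $\Sigma_0$ *attainable* if it is a pointwise limit of such kernels.

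**THEOREM 3.2.** *Assume* (C1)–(C3), *and let $\Sigma_0$ be attainable. For every calibration bounded by $c$, there is an $F$-array with limiting covariance $\Sigma_0$ along which*
$$\limsup_n\operatorname{pr}\{\Pi_n(\theta_F)\le\hat c_n\}\le\operatorname{pr}\{\Pi(\Sigma_0)\le c\}.$$

**REMARK 3.2.** The calibration may use the order of the observations, and may even depend on $F$. Thus no method of estimating the heterogeneity from $\mathcal X_n$ escapes the bound. The proof compares a randomly permuted array with a random sample. Comparisons of this kind are studied in [6].

## 4. Examples

Both examples have $d=1$. In both, every $F$-array satisfies the hypotheses of Theorem 4.1 of [10]. Those hypotheses reduce to conditions on $F$, which follow from (C1)–(C3) and the envelopes given below, with $\tau_0=0.7$ in their tail condition.

### 4.1. $L_1$ regression estimation

Let $b_\xi(y,z)=-|y-\xi^\top z|$. Let $Y$ be independent of $Z$, with density $|y|$ on $[-1,1]$. This is the error distribution in the simulation of [10], Section 5.2. For a parameter $K\ge1$, let $Z$ take the values $(1,1)$, $(1,-1)$ and $(0,K^{-2})$ with probabilities proportional to $1$, $1$ and $K^6$. Conditions (C1)–(C3) hold with $\nu=3$, $\varpi=2$, $\bar g_\delta=\delta|z|$ and
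$$\Lambda(s)=-\tfrac13\mathbb E|s^\top Z|^3,\qquad\Sigma(s,t)=s^\top\mathbb E(ZZ^\top)t.$$

**THEOREM 4.1.** *Let $\alpha,\epsilon\in(0,1)$ and $A<\infty$. For all sufficiently large $K$, every calibration bounded by $Aq$ has upper limiting coverage at most $\epsilon$ along some $F$-array. For $A$ times the bootstrap quantile, proportional allocation to three fixed strata gives such an array. In particular, $\mathcal I\to\infty$ as $K\to\infty$.*

### 4.2. Maximum score estimation

Let $Z=(V,W)$, where $\mathbb EV^2=1$, $W\sim N(0,I_k)$ and $k\ge2$. Let $U$ and $\varepsilon$ be uniform on $[-1/2,1/2]$ and $[-1,1]$ respectively, with $U,V,W,\varepsilon$ independent. We observe $(Y,U,Z)$, where
$$Y=\operatorname{sgn}(U-\xi_F^\top Z+\varepsilon),\qquad \xi_F=0,$$
and $\operatorname{sgn}(0)=1$. The criterion is $b_\xi(y,u,z)=y\mathbf 1\{u\ge\xi^\top z\}$, and $\theta$ is the coefficient of $V$. Conditions (C1)–(C3) hold with $\nu=2$, $\varpi=1$, $\bar g_\delta=\mathbf 1\{|u|\le\delta|z|\}$ and $\Lambda(s)=-|s|^2/2$. Throughout, $n\to\infty$ with $k$ fixed, and we study how the limits depend on $k$.

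Put $\chi(u,x)=\mathbf 1\{u\ge0\}-\mathbf 1\{u\ge x\}$. For measurable $a:\mathbb R^2\to[0,1]$, define
$$\Sigma_a(s,t)=\mathbb E\int a(u,V)\,\chi(u,s^\top Z)\,\chi(u,t^\top Z)\,du .$$
An array is *of type $a$* if its limiting covariance is $\Sigma_a$. Here $a$ is the share of the local variance that the design leaves in place, and random sampling has $a\equiv1$. If $a$ is an indicator, then $\Sigma_a$ is attained by stratifying the part of the population where $a(n^{1/3}U,V)=0$ ever more finely (Section A.6).

Write $\mathbb G_a$ for the Gaussian process with covariance $\Sigma_a$, and $\Pi_a=\Pi(\Sigma_a)$. If $a$ depends on $v$ alone, then $\Lambda+\mathbb G_a$ has an almost surely unique maximiser (Section A.5). Its first coordinate $T_a$ is the weak limit of $n^{1/3}\hat\theta_n$ along arrays of type $a$.

Constants $c,C$ below are positive and absolute, apart from the dependence shown by subscripts. We first find the scale under random sampling.

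**PROPOSITION 4.1.** *There is a universal sequence $\ell_k\ge1$, with $\ell_k\le C\log k$ and $\sum_{j=2}^k\ell_j\le Ck$, for which the following holds. If $\mathbb EV^4\le k$, then*
$$c_\alpha k^{-1/3}\le q\le C_\alpha\ell_kk^{-1/3},\qquad\bar q\le C_\alpha k^{2/3},\qquad\mathbb E|T_1|\le C\ell_k^{1/2}k^{-1/6}.$$

Profiling thus permits a far smaller critical value than $k^{2/3}$. None of this gain in order survives heterogeneity.

**THEOREM 4.2.** *Fix $\alpha<1/2$ and a law of $V$ with $\mathbb EV^4<\infty$. Let $a(u,v)=\mathbf 1\{u\operatorname{sgn}(v)\ge0\}$. Then*
$$\operatorname{pr}(\Pi_a\le c_Vk^{2/3})\to0\quad\text{as }k\to\infty.\tag{4.1}$$
*Consequently, for all sufficiently large $k$,*
$$c_{\alpha,V}\,k/\ell_k\le\mathcal I\le C_\alpha k .$$

The heterogeneity in Theorem 4.2 changes abruptly at the true decision boundary. The failure persists when it does not depend on $u$ at all, but the exponent is different. Define $\mathcal I^\circ$ in the same way as $\mathcal I$, requiring validity only along arrays whose type is a function of $v$ alone.

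**THEOREM 4.3.** *Let $\alpha\in(0,1)$.*

(i) *For every law of $V$ and every $a=a(v)$,*
$$\mathbb E\Pi_a\le Ck^{-1/6},\qquad\mathbb E|T_a|\le Ck^{-1/12}.$$
*If $\mathbb EV^4\le k$, then $C_\alpha k^{1/6}$ times the bootstrap quantile is valid along all arrays of these types. Hence $\mathcal I^\circ\le C_\alpha k^{1/6}$.*

(ii) *Let $V=k^{1/4}$ with probability $k^{-1/2}$ and $V=0$ otherwise, and let $a(v)=\mathbf 1\{v\ne0\}$. For every $\epsilon>0$,*
$$\operatorname{pr}(\Pi_a\le c_\epsilon k^{-1/6})\le\epsilon,\qquad\operatorname{pr}(|T_a|\le c_\epsilon k^{-1/12})\le\epsilon .$$
*Hence $\mathcal I^\circ\ge c_\alpha k^{1/6}/\ell_k$ in this model.*

Since $\ell_k$ is bounded on average, the upper and lower bounds in each theorem agree up to constants outside a set of $k$ of arbitrarily small upper density. Along every array of the types in Theorems 4.2 and 4.3(ii), the upper limiting coverage of the uninflated bootstrap region tends to zero as $k\to\infty$.

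**REMARK 4.1.** In Theorem 4.3(ii), $\theta$ is the coefficient of a dummy variable for a minority group. The minority is sampled at random and the majority is finely stratified. No sample average becomes more variable. Yet the limiting error of $\hat\theta_n$ grows by a factor of order at least $k^{1/12}\ell_k^{-1/2}$, so the difficulty is not confined to the profile pivot.

Informally, the error in $\hat\psi_n$ blurs the decision boundary and acts like the bandwidth in Horowitz's smoothed estimator [7]. Stratification reduces that error, and so removes smoothing from which $\hat\theta_n$ had benefited.

## 5. Conclusion

Under (C1)–(C3) and a continuity condition, the criterion-based bootstrap of [10] extends to heterogeneous data as a conservative procedure for the whole parameter, at levels above $1/2$. It does not extend to subvectors, and no other calibration that is consistent under random sampling does either. In the maximum score model, projection already has the smallest order of critical value that protects against all arrays.

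Our lower bounds concern calibrations of the profile pivot, and do not rule out procedures based on other statistics. We have not shown that $\ell_k$ is bounded, nor whether the upper bound $k^{1/6}$ holds when $a$ also depends on the nuisance covariates.

## Appendix: Proofs

### A.1. Proof of Lemma 3.1

We use the maximal inequality and the functional central limit theorem for VC classes with independent summands ([15], Section 7 and Theorem 10.6). With $P_n$ the empirical measure, the former gives
$$\mathbb E\sup_{|\xi|\le\delta}|(P_n-F)g_\xi|\le Cn^{-1/2}(F\bar g_\delta^2)^{1/2}\le Cn^{-1/2}\delta^{\varpi/2}.\tag{A.1}$$
Let $\mathbb Z_n(s)=r_n^\nu P_ng_{s/r_n}$. By (C1), (A.1) and a sum over dyadic shells, for large $L$,
$$\operatorname{pr}\Big\{\sup_{|s|>L}\mathbb Z_n(s)>-1\Big\}\le CL^{\varpi/2-\nu}.\tag{A.2}$$

By (C2), the covariances of $\mathbb Z_n$ are locally equicontinuous, so they converge along subsequences. For any limit $\Sigma_0$,
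$$(\Sigma-\Sigma_0)(s,t)=\lim r_n^\varpi n^{-1}\sum_i(F_{ni}g_{s/r_n})(F_{ni}g_{t/r_n}),$$
which is positive semidefinite. Conditions (C2) and (C3) supply the hypotheses of the central limit theorem, so $\mathbb Z_n$ converges weakly on compact sets to $\Lambda+\mathbb G$. The increment bound in (C2) gives $\mathbb G(s)=o(|s|^\nu)$ almost surely as $|s|\to\infty$. Together with (A.2), this proves (i). It also shows that $r_n\hat\xi_n=O_p(1)$.

For (ii), let $P_m^*$ be the bootstrap empirical measure, and split $r_m^\nu P_m^*g_{s/r_m}$ according to $P_m^*=(P_m^*-P_n)+(P_n-F)+F$. On compact sets the third term tends to $\Lambda$, and the second is $O_p\{(m/n)^{1/2}\}$ by (A.1). The maximal inequality for the class of products gives
$$\mathbb E\sup_{|s|,|t|\le L}r_m^\varpi\big|(P_n-F)(g_{s/r_m}g_{t/r_m})\big|\le C_L(m/n)^{1/2}\,r_m^\nu m^{-1}\sup\bar g_{L/r_m}\to0,$$
and the same bound holds for $\bar g_{L/r_m}^2$. The central limit theorem therefore applies conditionally to the first term, with covariance $\Sigma$. Applying the maximal inequality conditionally gives (A.1) for $P_m^*$ with $m$ in place of $n$, and hence the analogue of (A.2). Since $r_m\hat\theta_n=o_p(1)$, the bootstrap pivot converges to $\Pi(\Sigma)$.

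Finally, $\Pi(\Sigma)$ is a continuous function of $\mathbb G$ in the norm $\sup_s|\mathbb G(s)|/(1+|s|^\nu)$. A Gaussian measure has connected support, so the support of $\Pi(\Sigma)$ is an interval. Its quantiles are thus unique, and the bootstrap quantile converges. ∎

### A.2. Proof of Theorem 3.1

Let $X,X'$ be independent centred Gaussian vectors, with $X$ nondegenerate, and let $\mathcal K=\prod_j(-\infty,c_j]$. Ehrhard's inequality [4] says that $\Phi^{-1}$ of a Gaussian measure is concave under Minkowski combinations of convex sets. Hence $y\mapsto\Phi^{-1}\{\operatorname{pr}(X+y\in\mathcal K)\}$ is finite and concave. It lies below its tangent $c_0+l^\top y$ at the origin, where $\Phi(c_0)=\operatorname{pr}(X\in\mathcal K)$. Thus
$$\operatorname{pr}(X+X'\in\mathcal K)\le\mathbb E\,\Phi(c_0+l^\top X')=\Phi\big[c_0\{1+\operatorname{Var}(l^\top X')\}^{-1/2}\big].$$
If the left side exceeds $1/2$, then $c_0>0$, and the right side is at most $\Phi(c_0)$.

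Apply this on a finite set of points $s_j$, with covariances $\Sigma_0+\delta I$ and $\Sigma-\Sigma_0$, and with $c_j=x+\epsilon-\Lambda(s_j)$. Let $\delta\downarrow0$, then $\epsilon\downarrow0$, and then let the finite set increase to a dense set. This proves (3.1).

The profile pivot is at most the pivot for the whole parameter. So Lemma 3.1(i), applied to the latter, and (3.1) at $x=\bar q$ show that any $c>\bar q$ is valid.

By Lemma 3.1, along a subsequence with limiting covariance $\Sigma_0$, the whole bootstrap region has lower limiting coverage at least $\operatorname{pr}\{\bar\Pi(\Sigma_0)<\bar q\}$. If $\bar\Pi(\Sigma)$ has no atom at $\bar q$, letting $x\uparrow\bar q$ in (3.1) bounds this below by $1-\alpha$. ∎

### A.3. Proof of Theorem 3.2

Choose $\epsilon_n\downarrow0$ so that $E_n=\{\hat c_n>c+\epsilon_n\}$ has $F^n(E_n)\to0$. Let $\Sigma^{(j)}\to\Sigma_0$ be kernels of the form (3.2). Fix $j\ge2$, and let $p_1,\dots,p_J$ be the cell probabilities of the corresponding $\mathcal P_n$.

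Draw $n'=\lceil n/j\rceil$ observations from $F$. Allocate the other $n''=n-n'$ proportionally, as follows. Divide $[0,1]$ into consecutive intervals of lengths $p_l$. The $i$th observation picks a cell by means of a uniform point of $((i-1)/n'',i/n'']$, and is then drawn from $F$ conditioned on that cell. This is an $F$-array. At most $J$ of the $n''$ observations have a random cell, and by (C3) any bounded number of observations contributes $o(1)$ to the covariance. The limiting covariance is therefore $j^{-1}\Sigma+(1-j^{-1})\Sigma^{(j)}$.

Let $Q_n$ be the law of the row after a uniformly random permutation. Conditionally on the vector $N$ of cell counts, $Q_n$ and $F^n$ coincide. Under $Q_n$ we have $N=N'+N''$, where $N'$ is multinomial with $n'$ trials, $N''$ is independent of $N'$, and $|N''_l-n''p_l|\le2$.

Put $w_n=\{n/\prod_l(np_l)\}^{1/2}$. By Stirling's formula, every value of $N'$, and hence every value of $N$, has $Q_n$-probability at most $C_jw_n$. Also, for large $n$, every value in the set
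$$\{N:|N_l-np_l|\le L(np_l)^{1/2}\text{ for all }l\}$$
has $F^n$-probability at least $c_{j,L}w_n$. By Chebyshev's inequality, the complement of this set has $Q_n$-probability at most $C_jL^{-2}$. Therefore
$$Q_n(E_n)\le C_jL^{-2}+(C_j/c_{j,L})F^n(E_n),$$
and so $Q_n(E_n)\to0$. Some deterministic permutation of each row gives $E_n$ probability at most $Q_n(E_n)$.

Now let $j=j_n\to\infty$ sufficiently slowly. Since the covariances are equicontinuous, we obtain an $F$-array with limiting covariance $\Sigma_0$ and $\operatorname{pr}(E_n)\to0$. Lemma 3.1(i) completes the proof. ∎

### A.4. Proof of Theorem 4.1

Split $\{Z=(0,K^{-2})\}$ into two cells by the sign of $Y$, and let the rest of the sample space be a third cell. Put $p_0=(2+K^6)^{-1}$. Since $r_ng_{s/r_n}\to\operatorname{sgn}(Y)s^\top Z$ in $L^2(F)$, the kernel $\Sigma_0$ in (3.2) has matrix $p_0\operatorname{diag}(2,2)$. The kernel $\Sigma$ has matrix $p_0\operatorname{diag}(2,2+K^2)$. Moreover $\Lambda=-p_0Q$, where
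$$Q(\theta,\psi)=\tfrac13\{|\theta+\psi|^3+|\theta-\psi|^3+|\psi|^3\}=|\psi|^3+2|\psi|\theta^2+\tfrac23(|\theta|-|\psi|)_+^3 .$$
Define
$$D(x,y)=\sup_{\theta,\psi}\{x\theta+y\psi-Q(\theta,\psi)\}-\sup_\psi\{y\psi-|\psi|^3\}.$$
By scaling, for independent standard normal $\zeta_1,\zeta_2$,
$$p_0^{-1/4}\Pi(\Sigma_0)\overset d=D(\sqrt2\zeta_1,\sqrt2\zeta_2),\qquad p_0^{-1/4}\Pi(\Sigma)\overset d=D\big(\sqrt2\zeta_1,\sqrt{2+K^2}\,\zeta_2\big).$$

Since $\partial_\theta Q(0,\psi)=0$, we have $D(x,y)>0$ for $x\ne0$. The first law is thus free of $K$ and has no mass at zero.

Let $(\hat\theta,\hat\psi)$ attain the first supremum in $D$. Then
$$D(x,y)\le x\hat\theta-2|\hat\psi|\hat\theta^2\le x^2/(8|\hat\psi|).$$
That supremum lies between $c|y|^{3/2}$ and $C_x+|y\hat\psi|$, so $|\hat\psi|\to\infty$ as $|y|\to\infty$. Hence $p_0^{-1/4}\Pi(\Sigma)\to0$ in probability as $K\to\infty$, and $\operatorname{pr}\{\Pi(\Sigma_0)\le Aq\}\to0$.

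The first assertion now follows from Theorem 3.2. The second follows from Lemma 3.1, applied to the allocation of Section A.3 with $n'=0$. ∎

### A.5. Gaussian lemmas

The *variogram* of a process $\mathbb G$ is $\mathbb E\{\mathbb G(s)-\mathbb G(t)\}^2$. By *comparison* we mean the Sudakov–Fernique inequality with drift [18]: for any deterministic $f$, the quantity $\mathbb E\sup(\mathbb G+f)$ does not decrease when the variogram of the centred Gaussian process $\mathbb G$ increases. We also use Dudley's bound, Sudakov's minoration and Gaussian concentration [9].

Let $\mathbb L_k$ be Lévy's Brownian motion on $\mathbb R^k$, with variogram $|s-t|$. Let $\mathbb B$ be an independent two-sided Brownian motion. For a positive definite quadratic form $Q$, self-similarity gives
$$\mathbb E\sup(\lambda^{1/2}\mathbb L_k-Q)=\lambda^{2/3}\,\mathbb E\sup(\mathbb L_k-Q).$$

Dudley's bound, summed over dyadic shells, shows that $\sup_s|\mathbb L_k(s)|/(1+|s|)$ has mean at most $Ck^{1/2}$. By self-similarity, $|\mathbb L_k(s)|\le X(k^{1/6}+k^{-1/6}|s|)$ for a variable $X$ with the same law as that supremum. Concentration then gives, for $S_h=\sup_s\{\mathbb L_k(s)-h|s|^2\}$,
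$$\mathbb ES_h^2\le C_hk^{4/3},\qquad\operatorname{pr}(S_h>C_hk^{2/3})\le e^{-k}.\tag{A.3}$$
If $\mathbb G(0)=0$, $Q(s)\ge2h|s|^2$ and $\hat s$ maximises $\mathbb G-Q$, then
$$h|\hat s|^2\le\sup_s\{\mathbb G(s)-h|s|^2\}.\tag{A.4}$$

Now let $\mathbb G$ be a centred Gaussian process with stationary increments, $\mathbb G(0)=0$ and variogram at most $C|s-t|$. Put
$$\mathbb Z(\theta,\psi)=\mathbb G(\theta,\psi)-\theta^2/2-Q(\psi),\qquad\Pi=\sup\mathbb Z-\sup\mathbb Z(0,\cdot).$$
Adding a linear function to $\mathbb Z$ has the same effect in law as translating it, up to an additive term free of $s$. This device goes back to [5]; see also [14].

The supremum is a convex function of the added linear term. It is therefore differentiable almost everywhere, and differentiability forces a unique maximiser. By translation, the maximiser is almost surely unique for each fixed linear term.

Let $\hat s(t)=(T(t),\hat\psi(t))$ maximise $\mathbb Z+t\theta$, and put $T=T(0)$. Then $T(t)$ is nondecreasing in $t$, and $\hat s(t)-(t,0)$ is stationary.

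**LEMMA A.1.** (i) *We have $\mathbb E|T|\le2(\mathbb E\Pi)^{1/2}$. For $x,\epsilon>0$, $\operatorname{pr}(|T|\ge x,\ \Pi\le\epsilon x^2)\le4\epsilon$.*

(ii) *Replacing $\theta^2$ by $h\theta^2$ in $\mathbb Z$, for any $h>0$, increases $\mathbb E\sup\mathbb Z$ by at most $\mathbb ET^2/h$.*

*Proof.* Let $\varphi(t)=\sup(\mathbb Z+t\theta)$, so that $\mathbb E\varphi(t)=\mathbb E\varphi(0)+t^2/2$. For $t>0$, the quantity $\varphi(t)+\varphi(-t)-2\varphi(0)$ is nonnegative. It is also at least $t|T|-\Pi$, as one sees by evaluating one supremum at $\hat s(0)$ and the other on $\{\theta=0\}$. Hence $\mathbb E(t|T|-\Pi)_+\le t^2$. Optimising over $t$ gives the first claim of (i), and taking $t=2\epsilon x$ gives the second.

For (ii), note that $\sup_\psi\{\mathbb G(t,\psi)-Q(\psi)\}\le\varphi(t)-t^2/2$. The right side is absolutely continuous, with derivative $T(t)-t$. So the new supremum is at most
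$$\sup_t\{\varphi(t)-t^2/2-ht^2/2\}\le\varphi(0)+\int(|T(t)-t|-h|t|)_+\,dt .$$
By stationarity, the integral has mean $\mathbb ET^2/h$. ∎

Put $e_k=\mathbb E\sup_s\{\mathbb L_k(s)-|s|^2/2\}$, which is nondecreasing in $k$, and define
$$\ell_k=1+k^{1/3}(e_{k+1}-e_k).$$

**LEMMA A.2.** *We have $\sum_{j=2}^k\ell_j\le Ck$ and $\ell_k\le C\log k$.*

*Proof.* The sum is at most $k+k^{1/3}e_{k+1}\le Ck$, by (A.3). For the second bound we may take $k$ large. The idea is to store the binary digits of one coordinate in about $\log_2 k$ others.

The maximiser defining $e_{k+1}$ has a uniformly distributed direction. Let $R=Ck^{-1/6}(\log k)^{1/2}$, with $C$ large. By (A.3), (A.4) and concentration on the sphere, its first coordinate lies outside $(-R,R)$ with probability at most $k^{-2}$. By (A.3) and the Cauchy–Schwarz inequality, restricting to $|\theta|<R$ lowers $e_{k+1}$ by at most $Ck^{-1/3}$.

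Let $J=\lceil\log_2k\rceil$ and $y_j=2^{1-j}R$. Write
$$\theta+R=\sum_{j\le J}\beta_jy_j+\varrho,\qquad\beta_j\in\{0,1\},\quad0\le\varrho<y_J .$$
For $j\le J$, put $\tilde\psi_j=\psi_j+y_j(3\lfloor\psi_j/y_j\rfloor+2\beta_j)$. Then $|\tilde\psi_j|\le4|\psi_j|+3y_j$. Considering separately whether the integer parts agree, we find for any two points that
$$|\tilde\psi_j-\tilde\psi_j'|\ge\max\{|\psi_j-\psi_j'|,\ y_j|\beta_j-\beta_j'|\}.$$

Define $x=(3\tilde\psi_1,\dots,3\tilde\psi_J,\psi_{J+1},\dots,\psi_k)\in\mathbb R^k$. If $j$ is the first digit at which two points differ, then $|\sum_i(\beta_i-\beta_i')y_i|\le2y_j$. It follows that
$$|s-s'|\le|x-x'|+|\varrho-\varrho'|,\qquad\psi_j^2\ge x_j^2/288-y_j^2\quad(j\le J).$$
Let $e_k^{(j)}$ be defined like $e_k$, with the first $j$ squared coordinates divided by $288$. Comparison with $\mathbb L_k(x)+\mathbb B(\varrho)$ yields
$$e_{k+1}\le e_k^{(J)}+R^2+y_J^{1/2}+Ck^{-1/3}.$$

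The last $k-j$ coordinates of the maximiser defining $e_k^{(j)}$ are exchangeable. For $j<J$, each has second moment at most $Ck^{-1/3}$, by (A.3) and (A.4). Lemma A.1(ii) gives $e_k^{(j+1)}-e_k^{(j)}\le Ck^{-1/3}$. Summing over $j<J$ shows that $e_{k+1}-e_k\le Ck^{-1/3}\log k$. ∎

The next two lemmas bound $\Pi_a$ from above and from below when $a=a(v)$. In this case $\mathbb G_a$ has stationary increments, with variogram $D_a(s-t)$, where $D_a(s)=\mathbb E\{a(V)|s^\top Z|\}$.

**LEMMA A.3.** *Let $\bar a=\mathbb Ea(V)>0$. For $0<M\le\infty$,*
$$\mathbb E\Pi_a\le CM^{-2/3}+C\bar a^{2/3}k^{-1/3}\{\min(M^2,1/\bar a)+\ell_k\}.$$

*Proof.* Let $\zeta\sim N(0,1)$ and $\kappa=\mathbb E|\zeta|$. The function $f(x)=\mathbb E|x+\zeta|$ satisfies $0\le f(x)-\kappa\le\min(|x|,\kappa x^2/2)$. Hence $f(x)\le\kappa(1+4x^2)^{1/2}$.

Use this bound where $|V|\le M$, the triangle inequality where $|V|>M$, and then Jensen's inequality. With $\lambda^2=4\min(M^2,1/\bar a)$, we obtain
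$$D_a(\theta,\psi)\le M^{-1}|\theta|+\kappa\bar a\,(\lambda^2\theta^2+|\psi|^2)^{1/2},$$
with equality at $\theta=0$.

Compare $\mathbb G_a$ with $M^{-1/2}\mathbb B(\theta)+(\kappa\bar a)^{1/2}\mathbb L_{k+1}(\lambda\theta,\psi)$, assigning half of the drift $-\theta^2/2$ to each term. By symmetry, (A.3) and (A.4), the first coordinate of the maximiser defining $e_{k+1}$ has second moment at most $Ck^{-1/3}$. Scaling and Lemma A.1(ii), with $h=1/(2\lambda^2)$, then give
$$\mathbb E\sup(\Lambda+\mathbb G_a)\le CM^{-2/3}+(\kappa\bar a)^{2/3}(e_{k+1}+C\lambda^2k^{-1/3}).$$
The supremum over $\{\theta=0\}$ has mean exactly $(\kappa\bar a)^{2/3}e_k$. Subtracting proves the lemma. ∎

**LEMMA A.4.** *Let $M<\infty$ and $\sigma^2=\mathbb E\{a(V)V^2;|V|\le M\}>0$. Let $\hat s$ maximise $\Lambda+\mathbb G_a$, and suppose that $\rho\ge\max\{\mathbb E|\hat s|,(M\sigma)^{2/3}\}$. For $\epsilon\in(0,1)$ and $x=\epsilon^{5/2}\sigma/(23\rho^{1/2})$,*
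$$\operatorname{pr}(|T_a|<x)\le9\epsilon,\qquad\operatorname{pr}(\Pi_a\le\epsilon x^2)\le13\epsilon .$$

*Proof.* The second bound follows from the first and Lemma A.1(i). To prove the first, use the notation preceding that lemma with $\mathbb Z=\Lambda+\mathbb G_a$. Put
$$R=\rho/\epsilon,\qquad\tau=\sigma(8R)^{-1/2},\qquad t=\epsilon\tau,\qquad\eta=\epsilon^2\tau .$$
Then $x\le\eta/8$ and $M\tau\le R/\sqrt8$.

*Step 1: a nearly linear component of the noise.* Represent $\mathbb G_a(s)=\int\chi(u,s^\top z)\,d\mathbb W$, where $\mathbb W$ is white noise with intensity $a(v)\,du\,F_Z(dz)$. The variable
$$\zeta=(2R\sigma^2)^{-1/2}\int v\,\mathbf 1\{|v|\le M,|u|\le R\}\,d\mathbb W$$
is standard normal. Let $H(s)=\operatorname{Cov}\{\mathbb G_a(s),\zeta\}$, so that $\mathbb Z^\perp=\mathbb Z-\zeta H$ is independent of $\zeta$. By symmetry, $H(0,\psi)=0$. Also,
$$\partial_\theta H=(2R\sigma^2)^{-1/2}\,\mathbb E\{a(V)V^2;\ |V|\le M,\ |V\theta+W^\top\psi|\le R\}.$$
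Thus $0\le H(s)/\theta\le2\tau$ for $\theta\ne0$. Moreover $H(s)/\theta\ge\tau$ on the set
$$\mathcal K=\{M|\theta|\le R/2,\ |\psi|\le R/2\}.$$

*Step 2: three unlikely events.* The events
$$E_b=\{b-\eta<T(b-t)\le T(b+t)<b+\eta\}$$
all have the same probability. For $|b|\le t$, the event $E_b$ implies $|T-b|<\eta$. Integrating over such $b$ gives $\operatorname{pr}(E_0)\le\eta/t=\epsilon$.

Since $\mathbb E\{T(t)-T(-t)\}=2t$, the event $\{T(t)-T(-t)>\tau\}$ has probability at most $2\epsilon$. By stationarity, $\{\max_\pm|\hat\psi(\pm t)|>R/2\}$ has probability at most $4\epsilon$.

*Step 3: the remaining event.* Suppose that none of these three events occurs and that $|T|<\eta/8$. Then $|T(\pm t)|\le9\tau/8$, so $\hat s(\pm t)\in\mathcal K$. Furthermore, either $T(t)\ge\eta$ or $T(-t)\le-\eta$.

Let $f(y)=\sup(\mathbb Z^\perp+yH)$. Let $I$ be the set of $y$ at which this convex function has a subgradient of modulus at most $\tau\eta/4$. Then $I$ is an interval determined by $\mathbb Z^\perp$. It contains $\zeta$, because $H(\hat s)$ is such a subgradient.

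Suppose that $T(t)\ge\eta$. From $\mathbb Z(\hat s(t))+tT(t)\ge f(\zeta)+tT$ we get
$$f(\zeta+2\epsilon)-f(\zeta)\ge2\epsilon\tau T(t)-tT(t)+tT\ge\tfrac78t\eta .$$
Every subgradient at $\zeta+2\epsilon$ is then at least $7\tau\eta/16$, so $\zeta+2\epsilon\notin I$. In the same way, $T(-t)\le-\eta$ implies $\zeta-2\epsilon\notin I$.

Hence $\zeta$ lies in $I$ and within $2\epsilon$ of one of its endpoints. Given $\mathbb Z^\perp$, this has probability at most $4\epsilon/\sqrt{2\pi}<2\epsilon$. Adding the four bounds gives $9\epsilon$. ∎

### A.6. Proofs of Proposition 4.1 and Theorem 4.3

*Attainability of $\Sigma_a$ for an indicator $a$.* In the coordinate $u=n^{1/3}U$ we have $g_{s/r_n}=-y\chi(u,s^\top z)$. On bounded sets, $n^{1/3}F$ converges in total variation to the product of a random sign, Lebesgue measure and $F_Z$.

Partition the part of a bounded box in $(u,z)$ where $a=0$ into finitely many pieces, and split each piece by $y$. Put everything else, including any null pieces, into one further cell. That cell has probability tending to one, and the mean of $g_{s/r_n}$ on it is $O(n^{-1/3})$. So (3.2) equals
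$$\Sigma(s,t)-\langle\mathcal E\chi_s,\mathcal E\chi_t\rangle .$$
Here $\chi_s=\chi(u,s^\top z)$, the inner product is that of $L^2(du\times F_Z)$, and $\mathcal E$ averages over the pieces and vanishes off them. As the box grows and the mesh shrinks, $\mathcal E\chi_s\to(1-a)\chi_s$ in $L^2$. The kernels therefore converge to $\Sigma_a$.

*Proposition 4.1.* The properties of $\ell_k$ are Lemma A.2. Lemma A.3 with $a\equiv1$ and $M=\infty$ gives $\mathbb E\Pi_1\le C\ell_kk^{-1/3}$. Markov's inequality and Lemma A.1(i) then bound $q$ and $\mathbb E|T_1|$ from above.

Since $D_1(s)\le|s|$, comparison, (A.3) and (A.4) give $\bar q\le C_\alpha k^{2/3}$ and $\mathbb E|\hat s|\le Ck^{1/3}$.

For the lower bound on $q$, take $M=2k^{1/2}$ in Lemma A.4. The condition $\mathbb EV^4\le k$ gives $3/4\le\sigma^2\le1$, so $\rho=Ck^{1/3}$ is admissible. Choosing $13\epsilon<1-\alpha$ yields $q\ge c_\alpha k^{-1/3}$. ∎

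*Theorem 4.3(i).* The case $\bar a=0$ is trivial. Otherwise, use $\min(M^2,1/\bar a)\le M^{2/3}\bar a^{-2/3}$ in Lemma A.3 to get
$$\mathbb E\Pi_a\le C\big(M^{-2/3}+M^{2/3}k^{-1/3}+\ell_kk^{-1/3}\big).$$
With $M=k^{1/4}$, Lemma A.2 shows that this is at most $Ck^{-1/6}$. Lemma A.1(i) then bounds $\mathbb E|T_a|$. Validity follows from Markov's inequality, Lemma 3.1 and the bound $q\ge c_\alpha k^{-1/3}$.

*Theorem 4.3(ii).* Here $D_a(\theta,\psi)\le k^{-1/4}|\theta|+k^{-1/2}|\psi|$. By (A.4), comparison and scaling,
$$\mathbb E|\hat s|^2\le C(k^{-1/6}+k^{-1/3}k^{2/3})\le Ck^{1/3}.$$
Lemma A.4 with $M=k^{1/4}$, $\sigma=1$ and $\rho=Ck^{1/6}$ gives both probability bounds. Take $\epsilon<1-\alpha$. By Theorem 3.2, no calibration bounded by $c_\epsilon k^{-1/6}$ is valid along all arrays of type $a$. Since $\mathbb EV^4=k^{1/2}$, Proposition 4.1 applies and gives the bound on $\mathcal I^\circ$. ∎

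### A.7. Proof of Theorem 4.2

All limits in this proof are as $k\to\infty$. Recall that $\kappa=(2/\pi)^{1/2}$.

For $\psi,\psi'\in\mathbb R^k$, let $\pi(u)$ be the probability that $u$ lies between $W^\top\psi$ and $W^\top\psi'$. This function is even, and its integral is $\kappa|\psi-\psi'|$. Hence, for $\theta\ge0$,
$$\mathbb E\{\mathbb G_a(\theta,\psi)-\mathbb G_a(\theta,\psi')\}^2=\frac\kappa2|\psi-\psi'|+\frac12\,\mathbb E\int_{-\theta|V|}^{\theta|V|}\pi(u)\,du .\tag{A.5}$$
We show that the last term produces a gain that is linear in $\theta$, whereas the drift costs only $\theta^2/2$.

*The supremum at $\theta=0$.* Let $S=\sup_{|\omega|=1}\mathbb G_a(0,\omega)$ and $\gamma=\mathbb ES$. The bounds of Dudley and Sudakov give $\gamma\asymp k^{1/2}$, and $\operatorname{Var}S\le1$. Put
$$\rho=(\gamma/2)^{2/3}\asymp k^{1/3},\qquad N=\sup_\psi\{\mathbb G_a(0,\psi)-|\psi|^2/2\}.$$
Restricting to $|\psi|=\rho$ gives $N/\rho^2\ge3/2-o_p(1)$.

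For the reverse bound, write $\psi=x\omega$ with $x\ge0$ and $|\omega|=1$. The process $x^{1/2}\mathbb G_a(0,\omega)+\mathbb B(x)$ has variogram at least
$$\frac\kappa2(xx')^{1/2}|\omega-\omega'|+|x-x'|\ge\frac\kappa2|x\omega-x'\omega'| .$$
Comparison and the substitution $x=\rho y$ give
$$\mathbb EN/\rho^2\le\mathbb E\sup_{y\ge0}\{2(S/\gamma)y^{1/2}+\rho^{-3/2}\mathbb B(y)-y^2/2\}\to3/2 .$$
Since $N\ge0$, the two bounds imply that $N/\rho^2\to3/2$ in probability.

*The supremum at $\theta=\beta\rho$, where $0<\beta<1$.* Let $|\psi|=|\psi'|=\rho$. Then $X=W^\top(\psi+\psi')/2$ and $\Delta=|W^\top(\psi-\psi')|$ are independent, and $\operatorname{Var}X\le\rho^2$.

The integral $\int_{-t}^t\pi(u)\,du$ is the expected length of $[-t,t]\cap[X-\Delta/2,X+\Delta/2]$. This length is nonincreasing in $|X|$, so raising the variance of $X$ to $\rho^2$ cannot increase its mean. The $N(0,\rho^2)$ density is at least $c/\rho$ on $[-2\rho,2\rho]$. Therefore
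$$\int_{-t}^t\pi(u)\,du\ge\frac c\rho\min(t,\rho)\,\mathbb E\min(\Delta,\rho)\ge\frac{c'}\rho\min(t,\rho)\,|\psi-\psi'| .$$

By (A.5), the variogram of $\mathbb G_a(\beta\rho,\cdot)$ on this sphere is at least $1+c_1\beta$ times that of $\mathbb G_a(0,\cdot)$, where $c_1=c\,\mathbb E\min(|V|,1)>0$. Comparison gives
$$\mathbb E\sup_{|\psi|=\rho}\mathbb G_a(\beta\rho,\psi)\ge(1+c_1\beta)^{1/2}\gamma\rho^{1/2}=2(1+c_1\beta)^{1/2}\rho^2 .$$
This supremum has variance at most $2\rho$. Subtracting $(1+\beta^2)\rho^2/2$ for the drift, and then $N$, we obtain
$$\Pi_a/\rho^2\ge2(1+c_1\beta)^{1/2}-2-\beta^2/2-o_p(1).$$
The constant on the right is positive for a small $\beta$ that depends only on $c_1$. This proves (4.1).

By Section A.6, $\Sigma_a$ is attainable. Theorem 3.2 and (4.1) give $\mathcal I\ge c_Vk^{2/3}/q$ for large $k$, and Theorem 3.1 gives $\mathcal I\le\bar q/q$. Proposition 4.1 completes the proof. ∎
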